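\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\p}{\bm{p}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\W}{\bm{W}}
\newcommand{\cu}{\overline{c}}
\newcommand{\cl}{\underline{c}}
\newcommand{\ru}{\overline{r}}
\newcommand{\rl}{\underline{r}}

\begin{document}
\title{A Short Proof of a Dominance Theorem for Prediction from Negative Multinomial Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Hamura (2020) on predicting multinomial tables from negative multinomial samples. The theorem provides a condition under which a hierarchical shrinkage prior yields a smaller Kullback--Leibler risk than a Dirichlet prior such as the Jeffreys prior. First, we deduce it in full generality from one elementary inequality for beta expectations. Second, we condense the proof of the companion result on point estimation. Finally, we show that the same beta inequality gives a dominance condition when the future variables are negative multinomial with integer sample sizes.
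\end{abstract}

\section{Introduction}
Shrinkage estimation for count data goes back to Clevenson and Zidek (1975). For prediction under the Kullback--Leibler divergence, improvements on noninformative priors were found by Komaki (2001) and George, Liang, and Xu (2006) in the normal case and by Komaki (2004, 2015) and Li and Komaki (2022) in the Poisson case. For negative multinomial samples, Hamura and Kubokawa (2020) constructed a hierarchical shrinkage prior. Hamura (2020, Theorem 3.1) then proved that an unbalanced version of it improves on a Dirichlet prior in predicting several multinomial tables which may share probability vectors.

The original proof of that theorem, the only one known to us, occupies several pages. It writes the predictive mass as a ratio of integrals of gamma functions over the mixing variable of the prior and expands the risk difference into nested sums. It then introduces two auxiliary measures for the mixing variable, integrates by parts in that variable, and bounds the resulting digamma functions by a lemma of Hamura and Kubokawa (2020).

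In Section \ref{sec:hb}, we obtain the theorem without these devices. We integrate out the mixing variable at the start and work with the ratio $h$ of the two priors. The risk reduction is the expected increase in the logarithm of the posterior mean of $h$, and each future draw makes a positive contribution to it. The new step is Lemma \ref{lem:beta}, which compares three beta expectations of $h$. The only estimate of $h$ which it requires comes from $-\log q \ge 1-q$.

Several ingredients are due to others. Treating one draw at a time, shifting the summation index as in Hudson (1978), and using the concavity of the logarithm are all present in the original proof; for the first, see also Theorem 2.1 of Hamura (2021). The closed form of $h$ appears, for equal weights, in Hamura and Kubokawa (2020). Expressing a risk difference through a smoothed prior ratio follows George, Liang, and Xu (2006). The closest analogue of Lemma \ref{lem:beta} is Theorem 1 of Li and Komaki (2022), where a differential inequality for a prior is converted into a difference inequality for its gamma averages. Our integration by parts is a form of the Stein identity for the beta distribution (see, for example, D\"obler (2015)). None of these results is assumed below.

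In Section \ref{sec:eb}, for completeness, we treat the general dominance condition for point estimation in Theorem 2.1 of Hamura (2020). There we keep the original method and only shorten it. In Section \ref{sec:discussion}, we apply Lemma \ref{lem:beta} to a prediction problem left open in that paper. All proofs are in the Appendix.

\section{Hierarchical Bayes Predictive Density Estimation}
\label{sec:hb}
Let $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{N}_0=\mathbb{N}\cup\{0\}$. For $\nu=1,\dots,N$, let $m_\nu\in\mathbb{N}$ and $r_\nu>0$, and let $\p_\nu=(p_{0,\nu},\dots,p_{m_\nu,\nu})$ be an unknown probability vector with positive entries. Write $\p=(\p_\nu)_{\nu=1}^N$. We observe $\X=(\X_\nu)_{\nu=1}^N$, where the $\X_\nu=(X_{i,\nu})_{i=1}^{m_\nu}$ are independent with negative multinomial masses
\[
\frac{\Gamma(r_\nu+x_{\cdot,\nu})}{\Gamma(r_\nu)\prod_{i=1}^{m_\nu}x_{i,\nu}!}\,p_{0,\nu}^{r_\nu}\prod_{i=1}^{m_\nu}p_{i,\nu}^{x_{i,\nu}},\qquad (x_{i,\nu})_{i=1}^{m_\nu}\in\mathbb{N}_0^{m_\nu}.
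\]
A dot indicates summation over $i=1,\dots,m_\nu$ or over $\nu=1,\dots,N$. Suppressing $\nu$, the total $X_{\cdot,\nu}$ has the negative binomial mass $P_r(x)=\Gamma(r+x)p_0^r(1-p_0)^x/\{\Gamma(r)x!\}$, which satisfies
\begin{equation}
(1-p_0)P_r(x-1)=\frac{x}{r+x-1}P_r(x),\qquad x\in\mathbb{N}. \label{eq:shift}
\end{equation}

The variables to be predicted are $L\ge1$ tables $\W=(\W^{(\lambda)})_{\lambda=1}^L$, independent of one another and of $\X$. Table $\lambda$ is specified by a nonempty set $S(\lambda)\subset\{1,\dots,N\}$ and a size $l^{(\lambda)}\in\mathbb{N}$. It is multinomial, and its cell $(i_\nu)_{\nu\in S(\lambda)}$, $0\le i_\nu\le m_\nu$, has probability $\prod_{\nu\in S(\lambda)}p_{i_\nu,\nu}$. Let $f(\bm{w}|\p)$ be the mass of $\W$. The Bayesian predictive mass for a prior $\pi$ and its risk are
\[
\hat f^{(\pi)}(\bm{w};\X)=E_\pi[f(\bm{w}|\p)\,|\,\X],\qquad
R(\p,\hat f^{(\pi)})=E\Big[\log\frac{f(\W|\p)}{\hat f^{(\pi)}(\W;\X)}\Big].
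\]

We compare the Dirichlet prior and the hierarchical prior given by
\[
\pi_0(\p)=\prod_{\nu=1}^N\prod_{i=0}^{m_\nu}p_{i,\nu}^{a_{i,\nu}-1},\qquad
\pi_1(\p)=\pi_0(\p)\int_0^\infty u^{\alpha-1}e^{-\beta u}\prod_{\nu=1}^Np_{0,\nu}^{\gamma_\nu u}\,du,
\]
where $a_{0,\nu}\in\mathbb{R}$, $a_{i,\nu}>0$ for $i\ge1$, and $\alpha,\beta,\gamma_1,\dots,\gamma_N>0$. Put
\[
\kappa_\nu=\frac{(\alpha+1)\gamma_\nu}{\beta+\gamma_\nu},\qquad l_\nu=\sum_{\lambda:\,\nu\in S(\lambda)}l^{(\lambda)}.
\]
Evaluating the integral shows that $\pi_1(\p)=\Gamma(\alpha)h(p_{0,1},\dots,p_{0,N})\pi_0(\p)$, where
\[
h(q_1,\dots,q_N)=\Big(\beta-\sum_{\nu=1}^N\gamma_\nu\log q_\nu\Big)^{-\alpha}.
\]
For $\bm\xi,\bm\eta\in(0,\infty)^N$, let $M(\bm\xi,\bm\eta)$ be the expectation of $h$ when the $q_\nu\sim{\rm Beta}(\xi_\nu,\eta_\nu)$ are independent.

\begin{lem}
\label{lem:beta}
Fix $\nu$ and regard $M$ as a function of $(\xi,\eta)=(\xi_\nu,\eta_\nu)$ alone. Then $M(\xi+1,\eta)>M(\xi,\eta)$. Moreover, if $\eta>1$ and $0\le\theta\le(\eta-\kappa_\nu)/(\xi+\eta)$, then
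\begin{equation}
\log\frac{M(\xi+1,\eta)}{M(\xi,\eta)}\ge\theta\log\frac{M(\xi+1,\eta-1)}{M(\xi,\eta)}. \label{eq:three}
\end{equation}
\end{lem}

This lemma and (\ref{eq:shift}) yield the main theorem.

\begin{thm}[Hamura (2020), Theorem 3.1]
\label{thm:main}
Suppose that for every $\nu=1,\dots,N$, we have $r_\nu+a_{0,\nu}>0$ and
\begin{equation}
(\kappa_\nu-a_{\cdot,\nu})(r_\nu-1)\le x(-\kappa_\nu-l_\nu-a_{0,\nu})\qquad\text{for all }x\in\mathbb{N}. \label{eq:cond}
\end{equation}
Then $R(\p,\hat f^{(\pi_1)})<R(\p,\hat f^{(\pi_0)})<\infty$ for every $\p$.
\end{thm}

The original statement also assumes $r_\nu\ge1$, which we do not use. The Jeffreys prior is $\pi_0$ with $a_{0,\nu}=(1-m_\nu)/2$ and $a_{i,\nu}=1/2$ for $i\ge1$. Since $\kappa_\nu\to0$ as $\beta\to\infty$, its predictive mass is inadmissible if $r_\nu\ge1$ and $r_\nu>(m_\nu-1)/2>l_\nu$ for all $\nu$. This is Corollary 3.1 of Hamura (2020).

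\section{Empirical Bayes Point Estimation}
\label{sec:eb}
The result of this section is not needed for Theorem \ref{thm:main}. Let $1\le n\le N$ and $c_{i,\nu}\ge0$. Under the loss $\sum_{\nu=1}^n\sum_{i=1}^{m_\nu}c_{i,\nu}(\hat p_{i,\nu}-p_{i,\nu})^2/p_{i,\nu}$, we compare the UMVU estimator and a shrinkage estimator,
\[
\hat p^{\rm U}_{i,\nu}=\frac{X_{i,\nu}}{r_\nu+X_{\cdot,\nu}-1},\qquad
\hat p^{(\delta)}_{i,\nu}=\frac{X_{i,\nu}}{r_\nu+X_{\cdot,\nu}-1+\delta_\nu(X_{\cdot,\cdot})},
\]
where $\delta_\nu\colon\mathbb{N}_0\to(0,\infty)$. Let $\rl,\ru$ and $\underline\delta(x),\overline\delta(x)$ be the minima and maxima of $r_\nu$ and $\delta_\nu(x)$ over $\nu\le n$. Put $\cl=\min_{\nu\le n}c_{\cdot,\nu}$, $\cu=\max_{\nu\le n}\max_ic_{i,\nu}$, and
\[
\rho=\inf_{x\ge2}\underline\delta(x)/\overline\delta(x),\qquad K_2=2(\cl-3\cu)\rho,\qquad K_1=(\rl/\ru)^2K_2.
\]
With $t_+=\max\{t,0\}$, each pair of implications in the original statement becomes one inequality.

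\begin{prp}[Hamura (2020), Theorem 2.1]
\label{prp:eb}
Let $\rl\ge5/2$ and $0<3\cu\le\cl$, and let $x\delta_\nu(x)$ be nondecreasing on $\mathbb{N}$ for $\nu\le n$. Suppose that for each $x\in\mathbb{N}$, the number $D=\overline\delta(x+1)$ satisfies at least one of
\begin{enumerate}
\item[{\rm(i)}] $x(\cu D-K_1)_+\le n\{(K_1-\cl)D+\rl K_1\}$,
\item[{\rm(ii)}] $(\sum_{\nu=1}^nr_\nu+x)(\cu D-K_2)_+\le n(K_2-\cl+\rl\,\cu)D$.
\end{enumerate}
Then $\hat{\p}^{(\delta)}$ dominates $\hat{\p}^{\rm U}$.
\end{prp}

\section{Discussion}
\label{sec:discussion}
Lemma \ref{lem:beta} makes no reference to the tables, so it can be used for other future observations. Section 5 of Hamura (2020) considers predicting negative multinomial vectors $\Y_\nu$ with parameters $\p_\nu$ and sample sizes $s_\nu$, independent of one another and of $\X$. (We set $\Y_\nu=\bm0$ if $s_\nu=0$.) Risk identities are derived there, but dominance is left open. For integer sample sizes, we have the following answer.

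\begin{prp}
\label{prp:nm}
Let $s_1,\dots,s_N\in\mathbb{N}_0$ be not all zero. Suppose that $r_\nu+a_{0,\nu}>0$ for all $\nu$ and that $\kappa_\nu\le\min\{a_{\cdot,\nu},-a_{0,\nu}\}$ whenever $s_\nu\ge1$. Then, in predicting $(\Y_\nu)_{\nu=1}^N$, the Bayesian predictive mass for $\pi_1$ has strictly smaller Kullback--Leibler risk than that for $\pi_0$ at every $\p$.
\end{prp}

In particular, the predictive mass for the Jeffreys prior is inadmissible in this problem if $r_\nu>(m_\nu-1)/2>0$ for all $\nu$. Our argument does not cover noninteger $s_\nu$.

\section{Appendix}
\subsection{Proofs for Section \ref{sec:hb}}

\noindent{\bf Proof of Lemma \ref{lem:beta}.}\ \
Write $q=q_\nu$, $\gamma=\gamma_\nu$, and $\kappa=\kappa_\nu$, and let a prime denote $\partial/\partial q$. Put $T=\beta-\sum_\mu\gamma_\mu\log q_\mu$. The functions $h=T^{-\alpha}$ and $g=qh'=\alpha\gamma T^{-\alpha-1}$ are positive, bounded, and increasing in $q$. Since $T\ge\beta+\gamma(1-q)\ge(\beta+\gamma)(1-q)$,
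\begin{equation}
q(1-q)g'=\frac{(\alpha+1)\gamma(1-q)}{T}\,g\le\kappa g. \label{eq:diff}
\end{equation}

Let $b_{\xi,\eta}$ be the ${\rm Beta}(\xi,\eta)$ density and $B$ the beta function. For $j\in\{0,1\}$ with $j<\eta$, differentiation shows that
\[
b_{\xi,\eta}(q)-b_{\xi+1,\eta-j}(q)=\frac{\{q^\xi(1-q)^{\eta-j}\}'}{\xi B(\xi,\eta)},
\]
and the expression in braces vanishes at $q=0$ and $q=1$. Integrating by parts in $q$ and averaging over the other coordinates, we obtain, for $\varphi=h$ and for $\varphi=g$,
\begin{equation}
E_{\xi+1,\eta-j}[\varphi]-E_{\xi,\eta}[\varphi]=E_{\xi,\eta}[q(1-q)^{1-j}\varphi']/\xi. \label{eq:parts}
\end{equation}
Here the subscripts are the beta parameters of $q$. Taking $\varphi=h$ gives
\begin{equation}
M(\xi+1,\eta-j)-M(\xi,\eta)=E_{\xi,\eta}[(1-q)^{1-j}g]/\xi>0, \label{eq:incr}
\end{equation}
which for $j=0$ is the first assertion. Next take $\varphi=g$ and $j=0$. Since $\xi b_{\xi+1,\eta}=(\xi+\eta)qb_{\xi,\eta}$, it follows from (\ref{eq:parts}) and (\ref{eq:diff}) that $(\xi+\eta)E_{\xi,\eta}[qg]\le(\xi+\kappa)E_{\xi,\eta}[g]$. Hence
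\[
E_{\xi,\eta}[(1-q)g]\ge\frac{\eta-\kappa}{\xi+\eta}E_{\xi,\eta}[g]\ge\theta E_{\xi,\eta}[g].
\]
By (\ref{eq:incr}), this means that $M(\xi+1,\eta)\ge\theta M(\xi+1,\eta-1)+(1-\theta)M(\xi,\eta)$. As $0\le\theta<1$, the concavity of the logarithm gives (\ref{eq:three}). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}\ \
Generate table $\lambda$ by cross-classifying $l^{(\lambda)}$ individuals, each of whom makes one independent draw from $\p_\nu$ for every $\nu\in S(\lambda)$. In all there are $l_\cdot\ge1$ independent draws, of which $l_\nu$ are from $\p_\nu$. List them in a fixed order.

Under $\pi_0$, given $\X$ and the first $k$ draws, the $p_{0,\nu}$ are independent beta variables. The parameters of $p_{0,\nu}$ start at $(r_\nu+a_{0,\nu},\,a_{\cdot,\nu}+X_{\cdot,\nu})$. A draw from $\p_\nu$ adds $1$ to the first parameter if its outcome is $0$ and to the second otherwise. Let $M_k$ be the value of $M$ at these parameters, that is, the posterior mean of $h$ after $k$ draws. The likelihood of all the draws is proportional to $f(\W|\p)$ and $\pi_1\propto h\pi_0$, so Bayes' formula gives
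\begin{equation}
\frac{\hat f^{(\pi_1)}(\W;\X)}{\hat f^{(\pi_0)}(\W;\X)}=\frac{E_{\pi_0}[h\,|\,\X,\W]}{E_{\pi_0}[h\,|\,\X]}=\frac{M_{l_\cdot}}{M_0}. \label{eq:ratio}
\end{equation}
Both $\hat f^{(\pi_0)}$ and $M_k$ are bounded above. Up to positive constants, the former is a product of Dirichlet moments of total order $l_\cdot$, and $h$ is at least $\prod_\nu q_\nu$. Thus they are bounded below by constant multiples of $(1+X_{\cdot,\cdot})^{-l_\cdot}$ and $(1+X_{\cdot,\cdot})^{-N}$, respectively. Hence the risks are finite and the series below converge absolutely. By (\ref{eq:ratio}), it suffices to prove that $E[\log(M_{k+1}/M_k)]>0$ for $0\le k<l_\cdot$.

Let draw $k+1$ be from $\p_\nu$. Condition on the first $k$ draws and on all $\X_\mu$ with $\mu\ne\nu$, and suppress the index $\nu$ on the constants. Then $M_k=M(\xi,\eta+X_{\cdot,\nu})$ for fixed numbers $\xi$ and $\eta$. Since at most $l-1$ earlier draws were from $\p_\nu$,
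\begin{equation}
\xi>0,\qquad \eta\ge a_\cdot,\qquad \xi+\eta\le r+a_0+a_\cdot+l-1. \label{eq:range}
\end{equation}
Put $\theta_x=x/(r+x-1)$ for $x\in\mathbb{N}$. The next draw is $0$ with probability $p_0$, independently of $X_{\cdot,\nu}$. Therefore the conditional expectation of $\log(M_{k+1}/M_k)$ is
\begin{align*}
&\sum_{x=0}^\infty P_r(x)\Big\{\log\frac{M(\xi+1,\eta+x)}{M(\xi,\eta+x)}-(1-p_0)\log\frac{M(\xi+1,\eta+x)}{M(\xi,\eta+x+1)}\Big\}\\
&=P_r(0)\log\frac{M(\xi+1,\eta)}{M(\xi,\eta)}
+\sum_{x=1}^\infty P_r(x)\Big\{\log\frac{M(\xi+1,\eta+x)}{M(\xi,\eta+x)}-\theta_x\log\frac{M(\xi+1,\eta+x-1)}{M(\xi,\eta+x)}\Big\},
\end{align*}
where we used (\ref{eq:shift}). The first term is positive by Lemma \ref{lem:beta}. For $x\in\mathbb{N}$, we have $\eta+x>1$ and
\[
\theta_x(\xi+\eta+x)\le\theta_x(r+x-1+a_0+a_\cdot+l)\le a_\cdot+x-\kappa\le\eta+x-\kappa.
\]
The outer inequalities follow from (\ref{eq:range}), and the middle one, multiplied by $r+x-1$, is exactly (\ref{eq:cond}). Thus, by (\ref{eq:three}), every term of the last series is nonnegative. \hfill$\Box$

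\subsection{Proofs for Sections \ref{sec:eb} and \ref{sec:discussion}}

\noindent{\bf Proof of Proposition \ref{prp:eb}.}\ \
Write $x=X_{\cdot,\cdot}$ and, for a given $\nu\le n$, put $y=X_{\cdot,\nu}$, $z=r_\nu+y$, $d=\delta_\nu(x+1)$, and $\phi=d/(z+d)$. Raising $X_{i,\nu}$ by one multiplies the mass of $\X$ by $p_{i,\nu}z/(X_{i,\nu}+1)$. Hence $E[(\hat p^{(\delta)}_{i,\nu})^2/p_{i,\nu}]=E[(X_{i,\nu}+1)(1-\phi)^2/z]$, and the same holds for $\hat p^{\rm U}_{i,\nu}$ with $\phi$ replaced by $0$. The risk difference is therefore $E[\sum_{\nu\le n}J_\nu]$, where
\[
J_\nu=\sum_{i=1}^{m_\nu}c_{i,\nu}\Big\{\frac{(X_{i,\nu}+1)(\phi^2-2\phi)}{z}+\frac{2X_{i,\nu}}{(z-1)^2/\delta_\nu(x)+z-1}\Big\}.
\]
Since $J_\nu<0$ when $x=0$, it is enough to show that $\sum_{\nu\le n}J_\nu\le0$ when $x\ge1$.

If $y\ge1$, then $1/\delta_\nu(x)\ge y/\{(y+1)d\}$ by the monotonicity assumption, and
\[
\frac{z-1}{z}\ge\Big(\frac{z-1}{z}\Big)^2\ge\Big(\frac{2y+3}{2y+5}\Big)^2\ge\frac{y+1}{y+3}.
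\]
So the last denominator in $J_\nu$ is at least $\{y/(y+3)\}(z^2/d+z)=\{y/(y+3)\}z/\phi$. This gives the first inequality below, which is also clear for $y=0$:
\[
J_\nu\le\frac{(\cu y+\cl)\phi^2-2(\cl-3\cu)\phi}{z}\le\frac{D}{w(w+D)^2}\{(\cu y+\cl)D-K(w+D)\}.
\]
The second inequality holds for $(w,K)=(z,K_2)$ because $\rho D/(z+D)\le\phi\le D/(z+D)$. It then holds for $(w,K)=(\rl+y,K_1)$ as well, because in that case $w\le z\le(\ru/\rl)w$.

Choose $K=K_1$ under (i) and $K=K_2$ under (ii). The expression in braces is at most
\[
y(\cu D-K_1)_+-\{(K_1-\cl)D+\rl K_1\}\qquad\text{or}\qquad z(\cu D-K_2)_+-(K_2-\cl+\rl\,\cu)D,
\]
respectively. In either case this bound is nondecreasing in $w$, and its sum over $\nu\le n$ is nonpositive since $\sum_{\nu\le n}X_{\cdot,\nu}\le x$. The factor $D/\{w(w+D)^2\}$ is positive and decreasing in $w$, so Chebyshev's sum inequality gives $\sum_{\nu\le n}J_\nu\le0$. \hfill$\Box$

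\bigskip
\noindent{\bf Proof of Proposition \ref{prp:nm}.}\ \
The risk under $\pi_0$ is finite, since the logarithms of the Dirichlet moments involved grow at most quadratically in $X_{\cdot,\cdot}+Y_{\cdot,\cdot}$. For $\bm t=(t_\nu)_{\nu=1}^N$ with $t_\nu\ge r_\nu$, let
\[
F(\bm t)=E\big[\log M\big((t_\nu+a_{0,\nu})_{\nu=1}^N,(a_{\cdot,\nu}+Z_\nu)_{\nu=1}^N\big)\big],
\]
where the $Z_\nu$ are independent negative binomial variables with parameters $t_\nu$ and $p_{0,\nu}$. This is finite by the bounds in the proof of Theorem \ref{thm:main}. The sum $X_{\cdot,\nu}+Y_{\cdot,\nu}$ is negative binomial with sample size $r_\nu+s_\nu$, so, as in (\ref{eq:ratio}), the risk reduction is $F(\bm r+\bm s)-F(\bm r)$. It suffices to show that $F$ increases strictly when $1$ is added to a coordinate $t=t_\nu$ for which $s_\nu\ge1$.

Suppress $\nu$ and the other arguments, and put $\xi=t+a_0$ and $\theta_x=x/(t+x)$. Then
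\[
a_\cdot+x-\theta_x(\xi+a_\cdot+x)=(1-\theta_x)a_\cdot-\theta_xa_0\ge\kappa.
\]
Hence, by Lemma \ref{lem:beta},
\[
\log M(\xi+1,a_\cdot+x)\ge\theta_x\log M(\xi+1,a_\cdot+x-1)+(1-\theta_x)\log M(\xi,a_\cdot+x)
\]
for $x\in\mathbb{N}_0$, where at $x=0$ the first term on the right is omitted and the inequality is strict. Multiply by $P_{t+1}(x)$, sum over $x$, and average over the other $Z_\mu$. Since $\theta_xP_{t+1}(x)=(1-p_0)P_{t+1}(x-1)$ and $(1-\theta_x)P_{t+1}(x)=p_0P_t(x)$, we obtain $F(t+1)>(1-p_0)F(t+1)+p_0F(t)$. Thus $F(t+1)>F(t)$. \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. {\it J. Amer. Statist. Assoc.}, {\bf 70}, 698--705.
\item D\"obler, C. (2015). Stein's method of exchangeable pairs for the Beta distribution and generalizations. {\it Electron. J. Probab.}, {\bf 20}. arXiv:1411.4477.
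\item George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. {\it Ann. Statist.}, {\bf 34}, 78--91.
\item Hamura, Y. (2020). Bayesian shrinkage approaches to unbalanced problems of estimation and prediction on the basis of negative multinomial samples. arXiv:2010.03141. Published in {\it Jpn. J. Stat. Data Sci.}, doi:10.1007/s42081-021-00141-z. Our citations refer to the arXiv version.
\item Hamura, Y. (2021). Bayesian point estimation and predictive density estimation for the binomial distribution with a restricted probability parameter. arXiv:2103.00518.
\item Hamura, Y. and Kubokawa, T. (2020). Bayesian shrinkage estimation of negative multinomial parameter vectors. {\it J. Multivariate Anal.}, {\bf 179}. arXiv:2001.09602.
\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it Ann. Statist.}, {\bf 6}, 473--484.
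\item Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. {\it Biometrika}, {\bf 88}, 859--864.
\item Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. {\it Ann. Statist.}, {\bf 32}, 1744--1769.
\item Komaki, F. (2015). Simultaneous prediction for independent Poisson processes with different durations. {\it J. Multivariate Anal.}, {\bf 141}, 35--48.
\item Li, X. and Komaki, F. (2022). Improved nearly minimax prediction for independent Poisson processes under Kullback--Leibler loss. arXiv:2209.14618.
\end{list}

\end{document}
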